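\documentclass[runningheads]{llncs}

\usepackage{times}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}

\begin{document}
\title{Controlling Borda Elections by Adding or Deleting Candidates: Two Votes versus Three Votes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Two Votes versus Three Votes}
\institute{}
\maketitle

\begin{abstract}
In a Borda election, each of $n$ votes ranks all candidates and gives every candidate one point per candidate ranked below it.
Constructive control by adding candidates (CCAC) or deleting candidates (CCDC) asks whether at most $\ell$ such operations can make a given candidate win.
Zhou, Wang, and Guo showed that both problems are W[2]-hard with respect to $\ell$, using an unbounded number of votes.
We determine how far the number of votes in these results can be lowered.
For every fixed $n\ge 3$, both problems are NP-complete and W[1]-complete with respect to $\ell$.
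This is best possible in two senses.
First, the problems belong to W[1] with respect to $n+\ell$, so they are not W[2]-hard for this parameter unless W[1]${}={}$W[2].
Second, with two votes CCAC is in P and CCDC is FPT with respect to $\ell$.
Nevertheless, we prove that CCDC is NP-complete with two votes.
NP-hardness was previously known for ten votes.
Our results settle the classical and the parameterized complexity of both problems for every fixed number of votes, in the unique-winner and the co-winner model.
\end{abstract}

\section{Introduction}
The outcome of an election depends on who is allowed to run.
Bartholdi et al.~\cite{BTT} asked how hard it is for an election chair to exploit this, and their control problems have since been classified for many voting rules; see~\cite{FR} for a survey.
We study the Borda rule and a chair who wants a candidate $p$ to win, either by adding at most $\ell$ candidates (CCAC) or by deleting at most $\ell$ candidates (CCDC).

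Elkind et al.~\cite{EFS} proved that CCAC is NP-hard for Borda elections.
Chen et al.~\cite{CFNT} investigated candidate control with few votes, as it arises when a small committee ranks many alternatives.
They showed that CCAC and CCDC are NP-hard for Borda elections with ten votes.
To our knowledge, this is the smallest number for which hardness was known.
Further types of Borda control were classified by Neveling and Rothe~\cite{NR}.

Zhou, Wang, and Guo~\cite{ZWG} considered the budget $\ell$ as parameter and showed W[2]-hardness of CCAC and CCDC (Theorems 2 and 3 in~\cite{ZWG}).
Their reductions from {\sc Dominating Set} create two votes for each vertex of the graph.
Thus one known result has few votes and a large budget, and the other has a small budget and many votes.
It is natural to ask whether the theorems of~\cite{ZWG} can be strengthened to hold with few votes, and if so, with how few.

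{\bf Our results:} Fixed-parameter intractability survives with three votes: for every fixed number $n\ge3$ of votes, CCAC and CCDC are NP-hard and W[1]-hard with respect to $\ell$ (Theorem~\ref{thm:three}).
However, W[2]-hardness does not survive unless W[1]${}={}$W[2], even if the number of votes may be any computable function of $\ell$ (Theorem~\ref{thm:member}).

With two votes, adding and deleting behave differently.
CCDC is still NP-complete (Theorem~\ref{thm:two-hard}), but can be solved in $O^*((2\ell)^{2\ell})$ time (Theorem~\ref{thm:two-fpt}).
CCAC can be solved in polynomial time (Theorem~\ref{thm:two-add}).
With one vote both problems are trivial, since $p$ wins exactly when it is ranked first.
Hence, unless P${}={}$NP, the least number of votes giving NP-hardness is three for CCAC and two for CCDC.
Table~\ref{tab} shows the classification.

\begin{table}
\centering
\caption{Constructive Borda candidate control with $n$ complete votes. The parameter is $\ell$ unless stated otherwise. The entries marked with $\spadesuit$ are from~\cite{ZWG}. NP-hardness with ten votes is from~\cite{CFNT}.}
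\label{tab}
\begin{tabular}{l@{\qquad}l@{\qquad}l}
\hline
Votes & CCAC & CCDC\\
\hline
$n=1$ & P & P\\
$n=2$ & {\bf P} [Thm.~\ref{thm:two-add}] & {\bf NP-c, FPT} [Thms.~\ref{thm:two-hard},~\ref{thm:two-fpt}]\\
fixed $n\ge3$ & {\bf NP-c, W[1]-c} [Thms.~\ref{thm:three},~\ref{thm:member}] & {\bf NP-c, W[1]-c} [Thms.~\ref{thm:three},~\ref{thm:member}]\\
parameter $n+\ell$ & {\bf W[1]-c} [Thms.~\ref{thm:three},~\ref{thm:member}] & {\bf W[1]-c} [Thms.~\ref{thm:three},~\ref{thm:member}]\\
unrestricted & W[2]-h $(\spadesuit)$ & W[2]-h $(\spadesuit)$\\
\hline
\end{tabular}
\end{table}

\section{Preliminaries}
An election $(C,V)$ consists of a set $C$ of candidates and votes $V=\{v_1,\dots,v_n\}$, each a linear order of $C$.
If only some candidates take part, the votes are restricted to them.
For a condition $\Phi$, we let $[\Phi]$ be $1$ if $\Phi$ holds and $0$ otherwise.

\subsection{Borda Rule}
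Let ${\tt score}(c,v)$ be the number of candidates ranked below $c$ in the vote $v$, and let ${\tt score}(c)$ be its sum over all votes.
In the unique-winner model, $p$ wins if its score is larger than every other score.
In the co-winner model, ties are allowed.
To treat both models at once, set $\varepsilon=1$ in the first and $\varepsilon=0$ in the second, and define the \emph{surplus} of $c\ne p$ as
\[
\sigma(c)={\tt score}(c)-{\tt score}(p)+\varepsilon .
\]
Then $p$ wins if and only if no candidate has positive surplus.

Let $N(c,z)$ be the number of votes ranking $c$ above $z$.
We say that $c$ \emph{dominates} $z$ if $N(c,z)=n$.
Adding a candidate $z\notin\{c,p\}$ raises $\sigma(c)$ by
\begin{equation}\label{eq:change}
N(c,z)-N(p,z),
\end{equation}
and deleting $z$ lowers $\sigma(c)$ by the same amount.
This amount lies between $-n$ and $n$ and does not depend on which other candidates are present.

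\medskip
{\bf Example 1:} Let $v_1:a>b>p>d$ and $v_2:p>d>a>b$, and let $\varepsilon=1$.
Both $a$ and $p$ have score $4$, so $\sigma(a)=1$.
Since $N(a,b)=2$ and $N(p,b)=1$, deleting $b$ lowers $\sigma(a)$ to $0$, and $p$ becomes the unique winner.
Deleting $d$ instead raises $\sigma(a)$ to $2$.

\subsection{Problem Definitions}
\begin{quote}
{\bf Constructive Borda Control by Adding Candidates} (CCAC)\\
{\bf Input}: Disjoint sets $C$ and $C^*$ of registered and unregistered candidates, $p\in C$, votes $V$ over $C\cup C^*$, and an integer $\ell\ge0$.\\
{\bf Question}: Is there $S\subseteq C^*$ with $|S|\le\ell$ such that $p$ wins $(C\cup S,V)$?
\end{quote}
\begin{quote}
{\bf Constructive Borda Control by Deleting Candidates} (CCDC)\\
{\bf Input}: An election $(C,V)$, $p\in C$, and an integer $\ell\ge0$.\\
{\bf Question}: Is there $S\subseteq C\setminus\{p\}$ with $|S|\le\ell$ such that $p$ wins $(C\setminus S,V)$?
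\end{quote}
Such a set $S$ is a \emph{solution}. Both problems are clearly in NP.

\subsection{Parameterized Complexity}
We refer to~\cite{Cygan,FG} for the classes FPT $\subseteq$ W[1] $\subseteq$ W[2].
The notation $O^*$ hides factors polynomial in the input size.
We reduce from {\sc 3-Sat} and from {\sc Clique}.
Both are NP-hard, and {\sc Clique} is W[1]-hard with respect to the size of the clique.
We also use that the following problem is in W[1] with respect to the length of $\varphi$~\cite[Chap.~6]{FG}: given a finite relational structure, whose relations are listed explicitly and may have any arity, and an existential first-order sentence $\varphi$, decide whether the structure satisfies $\varphi$.

\section{Parameterized Complexity for Three or More Votes}
Three votes place each candidate at a point of $\mathbb Z^3$.
We therefore start by expressing {\sc Clique} in terms of integer triples.

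A \emph{triple system} consists of nonempty sets $T_1,\dots,T_\ell\subseteq\{-M,\dots,M\}^3$, in which every triple has coordinate sum $0$, and a partition of the \emph{ports} $(i,u)\in\{1,\dots,\ell\}\times\{1,2,3\}$ into pairs called \emph{links}.
Every link $\{(i,u),(j,w)\}$ must satisfy $u\ne w$.
Given a choice of triples $\xi^i\in T_i$ for $1\le i\le\ell$, the \emph{sum} of this link is $\xi^i_u+\xi^j_w$.
The choice is \emph{balanced} if all links have sum $0$.
The next lemma adapts the standard reduction from {\sc Clique} to Marx's {\sc Grid Tiling} problem; see~\cite[Chap.~14]{Cygan}.

\begin{lemma}\label{lem:triples}
Given a graph $\mathcal G$ with at least one edge and an integer $k$ between $2$ and the number of vertices, one can construct in polynomial time a triple system with $\ell=2k^2$ and polynomially bounded $M$ that has a balanced choice if and only if $\mathcal G$ has a clique of size $k$.
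\end{lemma}
\begin{proof}
Let the vertices be $1,\dots,Q-1$, and set $M=Q^2$.
For $r,c\in\mathbb Z_k$, let $P_{r,c}$ consist of the ordered pairs of equal vertices if $r=c$, and of the ordered pairs of adjacent vertices otherwise.
The $2k^2$ sets are
\begin{align*}
T^+_{r,c}&=\{(Q\alpha,\ \beta,\ -Q\alpha-\beta)\mid(\alpha,\beta)\in P_{r,c}\},\\
T^-_{r,c}&=\{(Q\alpha+\beta,\ -Q\alpha,\ -\beta)\mid(\alpha,\beta)\in P_{r,c}\}.
\end{align*}
Link ports $1$, $2$, and $3$ of $T^-_{r,c}$ to port $3$ of $T^+_{r,c}$, port $1$ of $T^+_{r,c+1}$, and port $2$ of $T^+_{r+1,c}$, respectively.

The links of the first kind have sum $0$ exactly when, for all $r,c$, the triples chosen in $T^+_{r,c}$ and $T^-_{r,c}$ come from the same pair $(\alpha_{r,c},\beta_{r,c})$.
The other links then have sum $0$ exactly when $\alpha_{r,c}=\alpha_r$ depends only on $r$ and $\beta_{r,c}=\beta_c$ depends only on $c$.
Finally, $(\alpha_r,\beta_c)\in P_{r,c}$ holds for all $r,c$ if and only if $\alpha_r=\beta_r$ for all $r$ and these $k$ vertices are pairwise adjacent.
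\qed
\end{proof}

In the reduction below, the chair selects candidates that represent triples.
Other candidates, called guards, count how many selected candidates are ranked below them.
A guard uses two votes to test one link, and its position in the remaining vote keeps its score close to that of $p$.
One construction serves for both adding and deleting.

\begin{theorem}\label{thm:three}
For every fixed $n\ge3$, CCAC and CCDC with exactly $n$ votes are NP-hard and W[1]-hard with respect to $\ell$.
\end{theorem}
\begin{proof}
Take a triple system from Lemma~\ref{lem:triples}.
We construct in polynomial time instances with budget $\ell$ that have a solution if and only if there is a balanced choice.

\medskip\noindent
{\bf Items and checkpoints.}
Let $D=4M+4$.
For $1\le i\le\ell$ and $u\in\{1,2,3\}$, set
\[
\rho_1(i)=i,\qquad \rho_2(i)=\rho_3(i)=\ell+1-i,\qquad a_u(i)=-\rho_u(i)D+D/2 .
\]
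For each $i$ and each $\xi\in T_i$, create an \emph{item} $z$ with \emph{site} $s(z)\in\mathbb Z^3$, where $s_u(z)=a_u(i)+2\xi_u+1$.
This number is odd and lies strictly between $-\rho_u(i)D$ and $-(\rho_u(i)-1)D$.
Let $Z$ be the set of items, and note that $|Z|\ge\ell$.
For $S\subseteq Z$ and $g\in\mathbb Z^3$, define
\[
L_S(g)=\sum_{z\in S}\sum_{u=1}^3[s_u(z)<g_u].
\]

We next define points $g\in\mathbb Z^3$ called \emph{checkpoints}.
Each has even coordinates that sum to $0$, and a \emph{target} $\tau(g)$ between $0$ and $3\ell$.
\begin{itemize}
\item The point $o=(0,0,0)$ has target $3\ell$, and $q=(-\ell D,-\ell D,2\ell D)$ has target $\ell$. Note that $L_S(o)=3|S|$ and $L_S(q)=|S|$.
\item For $1\le i<\ell$, the point $(-iD,0,iD)$ has target $3\ell-i$, and the point $(0,-(\ell-i)D,(\ell-i)D)$ has target $2\ell+i$.
\item For each link, with its ports $(i,u),(j,w)$ in a fixed order, and each integer $\theta$ with $1-M\le\theta\le M$, there is a checkpoint $g$ with
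\[
g_u=a_u(i)+2\theta,\qquad g_w=a_w(j)+2(1-\theta),
\]
and remaining coordinate $-g_u-g_w>0$. Its target is $3\ell+1-\rho_u(i)-\rho_w(j)$.
\end{itemize}
Call $S\subseteq Z$ balanced if it has exactly one item from each $T_i$ and the corresponding triples form a balanced choice.

\medskip\noindent
{\bf Claim.} Let $S\subseteq Z$ and $|S|=\ell$.
If $S$ is balanced, then $L_S=\tau$ at all checkpoints.
If $L_S\ge\tau$ at all checkpoints, or if $L_S\le\tau$ at all checkpoints, then $S$ is balanced.

\medskip\noindent
{\bf Proof of Claim.}
Equality always holds at $o$ and $q$.
Let $\nu_i$ be the number of items of $S$ that come from $T_1,\dots,T_i$.
At the two checkpoints of the second kind with index $i$, the values of $L_S-\tau$ are $i-\nu_i$ and $\nu_i-i$.
So each hypothesis in the claim implies that these values are $0$ and that $S$ has exactly one item from each $T_i$.

Now consider a link, and let $\xi$ and $\eta$ be the entries of the chosen triples at its ports $(i,u)$ and $(j,w)$.
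Let $g$ be its checkpoint for $\theta$.
The number of items of $S$ below $g$ is $\ell-\rho_u(i)+[\xi<\theta]$ in coordinate $u$, it is $\ell-\rho_w(j)+[\eta<1-\theta]$ in coordinate $w$, and it is $\ell$ in the remaining coordinate.
Hence
\[
L_S(g)-\tau(g)=[\xi<\theta]+[\eta<1-\theta]-1 .
\]
If $\xi+\eta=0$, this is $0$ for every $\theta$, which proves the first assertion.
If $\xi+\eta>0$, then $\theta=\xi$ is in the allowed range and gives $-1$.
If $\xi+\eta<0$, then $\theta=\xi+1$ is in the allowed range and gives $+1$.
So $L_S\ge\tau$ implies that all link sums are at most $0$, and $L_S\le\tau$ implies that all are at least $0$.
The link sums add up to $0$, because the links partition the ports and every triple has sum $0$.
In both cases, therefore, all link sums are $0$.
This proves the claim.

\medskip\noindent
{\bf The election.}
Every item is a candidate.
For each checkpoint, create a candidate with that site, called a \emph{guard}, and create $\ell$ further guards with site $o$.
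Give $p$ the site $o$ for CCAC and the site $q$ for CCDC.
List $p$ and the guards as $g^0=p,g^1,\dots,g^{K-1}$.
We apply $L_S$ and $\tau$ to these candidates through their sites.
Define
\[
\gamma(g^t)=\varepsilon[t=0]+
\begin{cases}
L_Z(g^t)-\tau(g^t)&\text{for CCAC},\\
\tau(g^t)&\text{for CCDC}.
\end{cases}
\]
Then $|\gamma(g^t)|\le3|Z|+1$.
Set $B=6|Z|+3$ and $\Delta=2nKB$.
For $4\le u\le n$, extend the sites by $s_u(g^t)=0$, and by $s_u(z)=-1$ for $z\in Z$.

Each candidate $c$ created so far gets the \emph{level} $\lambda_u(c)=\Delta s_u(c)+e_u(c)$ in the vote $v_u$.
The $t$-th item, for $1\le t\le|Z|$, has offset $e_u=-t$ for all $u$.
The other offsets are
\[
e_1(g^t)=(n-1)tB+\gamma(g^t),\qquad e_u(g^t)=-tB\quad(2\le u\le n).
\]
All offsets have absolute value less than $\Delta/2$.
Thus levels in $v_u$ are ordered first by $s_u$ and then by $e_u$.
By parity, an item never has the same value of $s_u$ as some $g^t$.
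Moreover, $e_1(g^t)$ is strictly increasing in $t$, while $e_u(g^t)$ is strictly decreasing in $t$ for $u\ge2$.
So the levels in each vote are distinct, and
\begin{equation}\label{eq:opposite}
\text{distinct $g^t,g^{t'}$ with the same site are ordered oppositely in $v_1$ and $v_2$.}
\end{equation}

Let $H\ge\Delta$ be the largest absolute value of these levels.
For each $u$ and each integer $h\in[-H,H]$ that is not yet a level in $v_u$, create a \emph{filler} with level $h$ in $v_u$.
In each vote, give the fillers created for the other votes the levels $-H-1,-H-2,\dots$ in any order.
Each vote ranks the candidates by decreasing level.
This \emph{full election} has polynomial size, and a filler is above $p$ in at most one vote.

The levels in each vote are consecutive integers.
Therefore $\sigma(c)=\lambda(c)-\lambda(p)+\varepsilon$ in the full election, where $\lambda(c)=\sum_u\lambda_u(c)$.
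We have $\lambda(g^t)=\gamma(g^t)$.
An item has $\lambda\le-n\Delta$, and a filler has $\lambda\le H-(n-1)(H+1)<-\Delta$.
By~\eqref{eq:change}, after at most $|Z|$ candidates other than $p$ are removed, the surplus of any remaining item or filler is at most $-\Delta+3|Z|+2+n|Z|<0$.
So only the guards can prevent $p$ from winning.
If a set $F$ of items is removed, then a guard $g$ has surplus
\begin{equation}\label{eq:guard}
\gamma(g)-\gamma(p)+\varepsilon-L_F(g)+L_F(p).
\end{equation}
Here we use~\eqref{eq:change} and the fact that $v_4,\dots,v_n$ rank all items below both $g$ and $p$.

\medskip\noindent
{\bf Adding candidates.}
Let $C^*=Z$, and let all other candidates be registered.
Taking $F=Z\setminus S$ in~\eqref{eq:guard}, we see that after adding $S$ a guard $g$ has surplus
\[
L_S(g)-\tau(g)+3(\ell-|S|).
\]

\noindent
``$\Longrightarrow$'': If $S$ is balanced, this is $0$ for every guard, so $S$ is a solution.

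\noindent
``$\Longleftarrow$'': Let $S$ be a solution.
The guard at $q$ has surplus $2(\ell-|S|)$, so $|S|=\ell$.
Then $L_S\le\tau$ at all checkpoints, and $S$ is balanced by the claim.

\medskip\noindent
{\bf Deleting candidates.}
The instance is the full election.
By~\eqref{eq:guard}, after deleting a set $S$ of exactly $\ell$ items, a guard $g$ has surplus $\tau(g)-L_S(g)$.

\noindent
``$\Longrightarrow$'': If $S$ is balanced, this is $0$ for every guard, so $S$ is a solution.

\noindent
``$\Longleftarrow$'': Let $S$ be a solution.
One of the $\ell+1$ guards at $o$, say $g$, is not deleted.
Its initial surplus is $\tau(o)-\tau(q)=2\ell$.
It is above $p$ in $v_1$ and $v_2$, and below $p$ in all other votes.
Hence each deletion lowers its surplus by at most $2$.
It follows that $|S|=\ell$, and that every $z\in S$ lies between $g$ and $p$ in both $v_1$ and $v_2$, but not in $v_3$.

In particular, $z$ is not a filler.
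Suppose that $z$ is a guard.
Then $s_1(z),s_2(z)\in[-\ell D,0]$, and by~\eqref{eq:opposite} its site is neither $o$ nor $q$.
So $s_3(z)=-s_1(z)-s_2(z)$ lies strictly between $0$ and $2\ell D$.
This puts $z$ between $p$ and $g$ in $v_3$, a contradiction.
Thus $S$ consists of $\ell$ items.
All guards remain, so $L_S\ge\tau$ at all checkpoints, and $S$ is balanced by the claim.
\qed
\end{proof}

Next, we show that W[1] is the right class, even when $n$ is part of the parameter.
Checking a solution amounts to checking that certain $n$-dimensional boxes contain no candidate of large surplus.
A table of all boxes would be too large, so we use the multilevel range decomposition of Bentley and Maurer~\cite{BM}.

\begin{theorem}\label{thm:member}
CCAC and CCDC are in W[1] with respect to $n+\ell$.
\end{theorem}
\begin{proof}
We reduce to model checking for existential sentences.
Let $m\ge2$ be the number of all candidates, registered or not.
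Number the positions in each vote $0,\dots,m-1$, and put sentinels $\top$ and $\bot$ at positions $-1$ and $m$.
For $c\in C\setminus\{p\}$, let $\sigma(c)$ be its surplus in $(C,V)$.
For an unregistered $z$, let $\sigma(z)$ be its surplus in $(C\cup\{z\},V)$.

Set $b=\lceil m^{1/n}\rceil$.
A \emph{basic range} is an integer interval $[ib^r,jb^r)\subseteq[0,b^n)$ with $0\le r<n$ and $hb\le i<j\le(h+1)b$ for some integer $h$.
Every integer interval in $[0,b^n)$ is a union of at most $2n$ basic ranges.
Indeed, consider a nonempty half-open interval whose endpoints are divisible by $b^r$.
If it lies inside some block $[hb^{r+1},(h+1)b^{r+1})$, it is a basic range.
Otherwise, removing at most one basic range from each end makes the endpoints divisible by $b^{r+1}$.
We apply this for $r=0,1,\dots$, and the first case always holds for $r=n-1$.

A \emph{box} is an $n$-tuple of basic ranges.
It contains $c$ if, for each $u$, its $u$-th range contains the position of $c$ in $v_u$.
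A position lies in at most $nb^2$ basic ranges.
So a candidate lies in at most $(nb^2)^n\le(4n)^nm^2$ boxes.

The universe of our structure consists of the candidates, the sentinels, the basic ranges, and the empty range.
It has the following relations, where $\delta$ runs over the integers with $|\delta|\le n\ell$.
\begin{itemize}
\item Unary relations identify $p$, $\top$, $\bot$, and the candidates that may be added (for CCAC) or deleted (for CCDC). A binary relation gives the order of each vote.
\item For each $u$ and each pair $z,z'$ of candidates or sentinels with $z$ above $z'$ in $v_u$, the relation ${\tt Cover}_u$ contains one tuple $(z,z',J_1,\dots,J_{2n})$. The ranges $J_1,\dots,J_{2n}$ are basic or empty, and their union is the set of positions strictly between $z$ and $z'$.
\item ${\tt Bad}_\delta$ consists of the boxes that contain some $c\in C\setminus\{p\}$ with $\sigma(c)+\delta>0$.
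\item For CCAC, ${\tt Safe}_\delta$ consists of all $z\in C^*$ with $\sigma(z)+\delta\le0$.
\end{itemize}
By listing the boxes that contain each candidate, we build the structure in FPT time.

The sentence has one disjunct for each $k\le\ell$ and each $n$-tuple of linear orders of the symbols $p,z_1,\dots,z_k$.
The disjunct states that there are eligible candidates $z_1,\dots,z_k$ that the votes order, together with $p$, in the given way.
Let $S=\{z_1,\dots,z_k\}$.
In each vote, $S$ and the sentinels delimit $k+1$ gaps.
Using ${\tt Cover}_u$, we existentially quantify the $2n$ ranges that make up each gap.

A \emph{cell} is a choice of one gap in every vote.
Each candidate outside $S$ lies in exactly one cell, and the members of $S$ lie in none.
By~\eqref{eq:change}, adding or deleting $S$ changes the surplus of all registered candidates in a cell by the same number $\delta$.
This number is determined by the cell and the disjunct.
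We require $\neg{\tt Bad}_\delta$ for each of the $(2n)^n$ tuples of ranges that make up the cell.
For CCAC, we also require ${\tt Safe}_{\delta_i}(z_i)$ for each $i$, where $\delta_i=\sum_{j\ne i}(N(z_i,z_j)-N(p,z_j))$ is again determined by the disjunct.

These conditions say exactly that no candidate has positive surplus after the operations.
The sentence is existential and can be computed from $n$ and $\ell$ alone.
\qed
\end{proof}

\begin{corollary}
For every fixed $n\ge3$, CCAC and CCDC are NP-complete and W[1]-complete with respect to $\ell$.
Unless W[1]${}={}$W[2], there is no computable function $f$ for which either problem, restricted to $n\le f(\ell)$, is W[2]-hard with respect to $\ell$.
\end{corollary}

\section{Complexity for Two Votes}
Throughout this section, $n=2$.
We call a candidate $c\ne p$ \emph{upper}, \emph{mixed}, or \emph{lower} if it is above $p$ in two votes, one vote, or no vote, respectively.
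Whichever other candidates are present, an upper candidate has positive surplus and a lower candidate has negative surplus.

\begin{lemma}\label{lem:mono}
If $p$ wins an election with two votes, then $p$ still wins after a lower candidate is added, and also after a mixed candidate is deleted.
\end{lemma}
\begin{proof}
If $z$ is lower, then $N(p,z)=2$, so adding $z$ raises no surplus by~\eqref{eq:change}.
If $z$ is mixed, deleting it raises $\sigma(c)$ by $1-N(c,z)$.
This is positive only if $z$ dominates $c$, and then it equals $1$.
In that case $\sigma(c)\le\sigma(z)-2\le-2$ before the deletion.
\qed
\end{proof}

For the hardness proof, we view mixed candidates as intervals, so that domination becomes containment.
A strong candidate must then either be covered by enough deleted intervals or be deleted itself.
Related interval covering problems, in which some demands may stay unmet, were studied by Cohen et al.~\cite{CGLO} and Li et al.~\cite{LTZC}.
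We reduce directly from {\sc 3-Sat}.
Given intervals $I_j$ with weights $x_j$, define the \emph{load} of a point $t$ as $y_t=\sum_{j:\,t\in I_j}x_j$.

\begin{lemma}\label{lem:loads}
Given a 3-CNF formula $\varphi$, one can construct in polynomial time a set $P$ of consecutive integers, nonempty sets $A_t$ of nonnegative integers for $t\in P$, and closed intervals $I_j$ with endpoints in $P$ and positive integer capacities $u_j$, such that the following hold.
\begin{enumerate}
\item All numbers are polynomially bounded, and all intervals contain the same number $\mu$ of integers.
\item If $\varphi$ is satisfiable, there are integer weights $0\le x_j\le u_j$ with $y_t\in A_t$ for all $t\in P$.
\item If there are real weights $0\le x_j\le u_j$ with $y_t\in A_t$ for all $t\in P$, then $\varphi$ is satisfiable.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\varphi$ have variables $1,\dots,k$ and clauses $1,\dots,R$, each with three literals.
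Set $w=k+1$ and $\mu=2w+1$.
For every index $j=rw+c$ with $0\le r\le R$ and $0\le c\le k$, let $I_j=[2j,2j+2w]$.
Let $u_j=k+6$ if $c=0$, and $u_j=1$ otherwise.
Let $P$ be the set of integers covered by these intervals.

For $j=rw+c$ with $r\ge1$, set $A_{2j+1}=\{k+2,k+4,k+6\}$.
If also $c\ge1$, let $A_{2j}$ consist of the numbers $k+2\alpha+\beta$ with $\alpha\in\{1,2,3\}$ and $\beta\in\{0,1\}$ such that giving variable $c$ the value $\beta$ does not falsify the $\alpha$-th literal of clause $r$.
For all other $t\in P$, let $A_t=\{0,1,\dots,\sum_ju_j\}$.
Property 1 is clear.
For every index $j\ge w$ we have
\begin{equation}\label{eq:slide}
y_{2j+1}=x_{j-w+1}+\dots+x_j,\qquad y_{2j}=y_{2j+1}+x_{j-w}=y_{2j-1}+x_j .
\end{equation}

For Property 2, let $(\beta_1,\dots,\beta_k)$ be a satisfying assignment, and let the $\alpha_r$-th literal of clause $r$ be true.
Set $x_{rw+c}=\beta_c$ for $c\ge1$, set $x_0=0$, and set $x_{rw}=k+2\alpha_r-\sum_c\beta_c$ for $r\ge1$.
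These weights respect the capacities.
For $j=rw+c$ with $r\ge1$, Equation~\eqref{eq:slide} gives $y_{2j+1}=k+2\alpha_r$, and $y_{2j}=k+2\alpha_r+\beta_c$ if $c\ge1$.
So all loads are allowed.

For Property 3, let $j=rw+c$ with $r,c\ge1$.
The loads $y_{2j-1}$ and $y_{2j+1}$ both lie in $\{k+2,k+4,k+6\}$, and by~\eqref{eq:slide} they differ by $|x_j-x_{j-w}|\le1$.
Hence they are equal, and $x_j=x_{j-w}$.
It follows that $y_{2j+1}=k+2\alpha_r$ for some $\alpha_r\in\{1,2,3\}$ depending only on $r$, and that $x_j=x_{j-w}=\beta_c$ for some $\beta_c\in[0,1]$ depending only on $c$.
Since $y_{2j}=k+2\alpha_r+\beta_c$ belongs to $A_{2j}$, we have $\beta_c\in\{0,1\}$, and this value of variable $c$ does not falsify the $\alpha_r$-th literal of clause $r$.
This holds for all $r,c\ge1$, so $(\beta_1,\dots,\beta_k)$ satisfies $\varphi$.
\qed
\end{proof}

\begin{theorem}\label{thm:two-hard}
CCDC with two votes is NP-complete.
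\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:loads} to a formula $\varphi$.
We create three kinds of candidates, all of which are intervals of the real line.
We choose all their endpoints to be distinct.
\begin{itemize}
\item For each $j$, create $\mu u_j$ copies of $I_j$, called \emph{items}. Extend each copy at both ends by amounts between $1/4$ and $1/3$. Let $s$ be the number of items plus one.
\item For each $t\in P$, write $A_t=\{a_0<\dots<a_h\}$ and set $a_{-1}=-1$. For $0\le i\le h$, create $a_i-a_{i-1}$ \emph{guards at $t$}, each with \emph{demand} $\mu a_i$. Every guard at $t$ lies in the interior of its own \emph{zone}, and the zones are pairwise disjoint subintervals of $(t-1/4,t+1/4)$. Thus a copy of $I_j$ contains such a zone if $t\in I_j$, and is disjoint from it otherwise.
\item For each guard $g$ with demand $d(g)$ that is contained in $\kappa(g)$ items, create $d(g)+s-\varepsilon-\kappa(g)\ge0$ \emph{pads}. They lie in the zone of $g$, contain $g$, and are slight shifts of one interval, so that none contains another.
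\end{itemize}
We also create $p$ and a set $X$ of $s$ dummy candidates, listed in some order $\overrightarrow X$.
The votes are
\begin{align*}
v_1&:\ (\text{intervals by decreasing left endpoint})>p>\overrightarrow X,\\
v_2&:\ p>\overrightarrow X>(\text{intervals by increasing right endpoint}).
\end{align*}
The budget is $\ell=\sum_{t\in P}\max A_t$.
The construction takes polynomial time.

The dummies are lower candidates.
Suppose that only intervals are deleted, and let $c$ be a remaining interval.
In $v_1$, it leads $p$ by one plus the number of remaining intervals with a smaller left endpoint.
In $v_2$, it trails $p$ by $s+1$ plus the number of remaining intervals with a smaller right endpoint.
Intervals counted both times cancel, so
\[
\sigma(c)=|\{c'\mid c'\supsetneq c\}|-|\{c'\mid c'\subsetneq c\}|-s+\varepsilon,
\]
where $c'$ ranges over the remaining intervals.
An item or a pad is strictly contained only in items, so its surplus is at most $(s-1)-s+\varepsilon\le0$.
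A guard $g$ contains no other interval.
By the choice of the number of pads, its surplus is $d(g)$ minus the number of deleted intervals that contain it.

For a set $S$ of items, let $G(S)$ be the set of guards that have positive surplus after $S$ is deleted.
Let $\mu x_j$ be the number of copies of $I_j$ in $S$, so that $0\le x_j\le u_j$, and let $y_t$ be the loads for these weights.
Every $I_j$ contains $\mu$ points of $P$, so $|S|=\mu\sum_jx_j=\sum_{t\in P}y_t$.
A guard at $t$ lies in $\mu y_t$ members of $S$.
If its demand is $\mu a_i$, it therefore belongs to $G(S)$ exactly when $a_i>y_t$.
Let $\hat y_t$ be the largest element of $A_t\cup\{-1\}$ that is at most $y_t$.
By telescoping, $G(S)$ has $\max A_t-\hat y_t$ guards at $t$.
Hence
\begin{equation}\label{eq:cost}
|S|+|G(S)|=\ell+\sum_{t\in P}(y_t-\hat y_t).
\end{equation}
Each term of the sum is nonnegative, and it is $0$ if and only if $y_t\in A_t$.

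\noindent
``$\Longrightarrow$'': If $\varphi$ is satisfiable, take the weights from Property 2, and let $S$ contain $\mu x_j$ copies of each $I_j$.
Deleting $S\cup G(S)$ makes $p$ win, and this set has size $\ell$ by~\eqref{eq:cost}.

\noindent
``$\Longleftarrow$'': Take a solution.
By Lemma~\ref{lem:mono}, we may assume that it contains no dummy.
If it contains pads of a guard $g$, replace all of them by $g$.
This does not increase its size, and it remains a solution because these pads contain no other guard.
So we may assume that it consists of a set $S$ of items and some guards.
These guards must include $G(S)$, so $|S|+|G(S)|\le\ell$.
By~\eqref{eq:cost}, we have $y_t\in A_t$ for all $t$, and $\varphi$ is satisfiable by Property 3.
\qed
\end{proof}

The budget in this reduction is large, and the next theorem explains why.
The idea is to cover the useful candidates by $O(\ell)$ lists on which the two votes are opposite.
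Once we guess the list and the relative positions of each deleted candidate, only monotone constraints remain.
We solve them by the usual propagation for constraints on ordered domains; compare~\cite{JC}.

\begin{theorem}\label{thm:two-fpt}
CCDC with two votes can be solved in $O^*((2\ell)^{2\ell})$ time.
\end{theorem}
\begin{proof}
All upper candidates must be deleted.
We delete them, reduce $\ell$ accordingly, and reject if it becomes negative.
If $p$ now wins, we accept.
Let $R$ be the set of mixed candidates.
By Lemma~\ref{lem:mono}, it suffices to decide for each $1\le k\le\ell$ whether there is a solution $S\subseteq R$ with $|S|=k$.
Fix $k$.

For $c\in R$, let $x(c)={\tt score}(c,v_1)$, $y(c)={\tt score}(c,v_2)$, and $d(c)=\sigma(c)+k$, all computed before $S$ is deleted.
Note that $d(c)-x(c)-y(c)$ does not depend on $c$.
Set
\[
L_S(c)=|\{z\in S\mid x(z)<x(c)\}|+|\{z\in S\mid y(z)<y(c)\}|\le2k .
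\]
Since $N(p,z)=1$ for $z\in R$, it follows from~\eqref{eq:change} that $S$ is a solution if and only if
\begin{equation}\label{eq:sol}
L_S(c)\ge d(c)\quad\text{for all }c\in R\setminus S .
\end{equation}

\noindent
{\bf Step 1: Classes.}
Every $c$ with $d(c)>2k$ must belong to $S$.
If there are more than $k$ such candidates, we discard $k$.
Otherwise, we form at most $4k$ \emph{classes}:
\begin{itemize}
\item the singleton $\{c\}$, for each $c\in R$ with $d(c)>2k$;
\item the set $\{c\in R\mid d(c)=h\}$, for each $1\le h\le2k$;
\item the set of all $c\in R$ with $d(c)\le0$ that dominate exactly $h$ members of $R$, for each $0\le h<k$.
\end{itemize}
The value $d^+(c)=\max\{d(c),0\}$ is constant on each class.
If $c$ dominates $c'$, then $d(c)>d(c')$, and $c$ dominates more members of $R$ than $c'$ does.
So no member of a class dominates another.
We list each class by increasing $x$, which is therefore also by decreasing $y$.

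If there is a solution of size $k$ in $R$, then there is one inside the union of the classes.
To see this, take such a solution $S$ that minimizes $\sum_{z\in S}(x(z)+y(z))$, and suppose that $z\in S$ lies in no class.
Then $d(z)\le0$, and $z$ dominates at least $k$ members of $R$, including some $z'\notin S$.
Replacing $z$ by $z'$ decreases no value $L_S(c)$, and $z$ satisfies the inequality in~\eqref{eq:sol} trivially.
This contradicts the choice of $S$.

\medskip\noindent
{\bf Step 2: Patterns.}
A \emph{pattern} consists of classes $K_1,\dots,K_k$, not necessarily distinct, and a permutation $\pi$ of $\{1,\dots,k\}$.
For each pattern, we look for a solution $S=\{z_1,\dots,z_k\}$ with $z_i\in K_i$ and
\begin{equation}\label{eq:order}
x(z_i)<x(z_{i+1}),\qquad y(z_{\pi(i)})<y(z_{\pi(i+1)})\qquad(1\le i<k).
\end{equation}
Write $X_i=x(z_i)$, $Y_j=y(z_{\pi(j)})$, and $X_{k+1}=Y_{k+1}=\infty$.
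For $1\le i,j\le k+1$, define
\begin{align*}
F_{i,j}&=\{c\in R\mid x(c)\le X_i,\ y(c)\le Y_j,\ d(c)>i+j-2\},\\
f_{i,j}&=|\{a\in\{1,\dots,k\}\mid a\le i,\ \pi^{-1}(a)\le j,\ d^+(z_a)>i+j-2\}|.
\end{align*}
The number $f_{i,j}$ depends only on the pattern.

Assume~\eqref{eq:order}.
Then $|F_{i,j}\cap S|=f_{i,j}$, and every $c\in F_{i,j}$ has $L_S(c)\le i+j-2<d(c)$.
Conversely, every $c\in R$ with $L_S(c)<d(c)$ lies in $F_{i,j}$, where $i-1$ and $j-1$ are the two summands of $L_S(c)$.
So~\eqref{eq:sol} holds if and only if every $F_{i,j}$ is contained in $S$, that is,
\begin{equation}\label{eq:count}
|F_{i,j}|\le f_{i,j}\qquad(1\le i,j\le k+1).
\end{equation}

\noindent
{\bf Step 3: Propagation.}
We regard $z_1,\dots,z_k$ as variables, each with its own copy of the list of its class.
Every inequality in~\eqref{eq:order} and~\eqref{eq:count} involves at most two variables.
We check those without variables directly, and enforce those with one variable by filtering its list.

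In every other inequality, the two variables can be named $z_a$ and $z_b$ so that a violation persists when $z_a$ moves later in its list and $z_b$ stays fixed.
For $x(z_i)<x(z_{i+1})$, take $a=i$.
For $y(z_{\pi(i)})<y(z_{\pi(i+1)})$, take $a=\pi(i+1)$, since $y$ decreases along each list.
For $|F_{i,j}|\le f_{i,j}$, take $a=i$, since $F_{i,j}$ can only grow with $X_i$.

Assign to each variable the first element of its list.
If an inequality is violated, no value in the list of $z_a$ is compatible with the first value in the list of $z_b$.
So we can safely remove the latter value, and we repeat.
After at most $k|R|$ removals, either we have found a solution, or some list is empty and the pattern admits none.

Each pattern takes polynomial time, and there are at most $(4k)^kk!\le(2k)^{2k}$ patterns for each $k$.
\qed
\end{proof}

When candidates are added, a strong registered candidate cannot be removed, so its demand must always be met.
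This makes the problem easy.

\begin{theorem}\label{thm:two-add}
CCAC with two votes can be solved in polynomial time.
\end{theorem}
\begin{proof}
If some registered candidate is upper, we reject.
A solution contains no upper candidate, and by Lemma~\ref{lem:mono} it remains a solution when its mixed candidates are dropped.
So we consider only subsets $S$ of the set $W$ of unregistered lower candidates.

For a registered mixed candidate $c$, let $W_c$ be the set of members of $W$ that are above $c$ in the vote where $c$ is below $p$.
By~\eqref{eq:change}, adding $z\in W$ lowers $\sigma(c)$ by $1$ if $z\in W_c$, and leaves it unchanged otherwise.
Hence the least number of additions that makes $p$ win is the integer optimum of
\[
\min\sum_{z\in W}x_z\quad\text{subject to}\quad\sum_{z\in W_c}x_z\ge\sigma(c)\ \text{ for all mixed }c\in C,\qquad0\le x_z\le1 ,
\]
where $\sigma(c)$ is computed in $(C,V)$.

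The sets $W_c$ form two chains under inclusion, one for each vote.
We use the standard argument that their incidence matrix is totally unimodular.
Given any subset of its rows, sign the rows of each chain alternately, from the largest set down.
Start with $+$ in the first chain and with $-$ in the second.
In every column, the first chain then contributes $0$ or $1$, and the second contributes $0$ or $-1$.
So all signed column sums lie in $\{-1,0,1\}$, which is Ghouila-Houri's criterion for total unimodularity.
Therefore, if the linear program is feasible, it has an integral optimal solution, which can be found in polynomial time~\cite[Chap.~19]{Schrijver}.
We accept if and only if it is feasible and its optimum is at most $\ell$.
\qed
\end{proof}

\section{Conclusion}
We classified constructive Borda control by adding or deleting candidates for every fixed number of votes.
The fixed-parameter intractability shown in~\cite{ZWG} persists down to three votes, where the problems are W[1]-complete, and disappears at two.
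For deleting candidates, NP-hardness begins one vote earlier than W[1]-hardness.

Two questions remain.
Theorem~\ref{thm:member} does not apply when the number of votes grows with the number $m$ of candidates, and we do not know whether polylogarithmically many votes suffice for W[2]-hardness.
We also do not know whether CCDC with two votes has a polynomial kernel with respect to $\ell$.

\end{document}
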